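# Approximately Unbiased Tests and the Size of Their Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear program that maximizes the power of a test subject to $M$ size constraints and $I$ unbiasedness constraints. With size constraints alone, its Lagrange multipliers sum to at most $1/\alpha$, and the guarantees for stochastic mirror descent rest on this bound. We find what replaces the bound when the null hypothesis consists of two inequalities on a Gaussian mean. On a grid of mesh $\Delta$, the optimal multipliers sum to $\exp\{(8\mathcal G/\pi^3+o(1))\ln^2(1/\Delta)\}$, where $\mathcal G$ is Catalan's constant. We also find the logarithmic asymptotics, with exact constants, of the value of the program and of the smallest multipliers that reach a given accuracy on any grid. The proofs reduce near-unbiasedness to a Monge–Ampère equation for the Taylor coefficients of the power function.

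## 1 Introduction

Suppose we observe $Y\sim\mathcal N(\theta,\Sigma)$ in $\mathbb R^2$, with $\Sigma$ known and positive definite, and wish to test

$$\mathbf H_0:\ \theta_1\le0\text{ and }\theta_2\le0\qquad\textit{vs.}\qquad\mathbf H_1:\ \theta_1>0\text{ or }\theta_2>0.\tag{1}$$

A numerical approach is to choose a grid of parameter values and maximize power. The rejection rate is constrained to be at most $\alpha$ at the $M$ null points and at least $\alpha$ at the $I$ alternative points.

Aradillas Fernández, Blanchet, Montiel Olea, Qiu, Stoye, and Tan (2025) show that stochastic mirror descent (S-MD) solves such programs when there are size constraints only. Their analysis uses the fact that the multipliers lie in an $\ell_1$-ball of radius $1/\alpha$, whatever $M$ is. In their Section 5 they add unbiasedness constraints, and observe that their guarantees would carry over if a similar bound were known.

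We ask how large these multipliers really are. With one inequality, as in that paper's example, the most powerful test is already unbiased and nothing changes. With two, only trivial tests are unbiased (Lehmann, 1952), although every finite program has a nontrivial solution. Fix a target alternative off the coordinate axes, and let $\ell=\ln(1/\Delta)$ for a grid of mesh $\Delta$.

Our first result (Theorem 1) shows that the value of the program exceeds $\alpha$ by

$$\exp\Big\{-\Big(\frac{2\ln(1+\sqrt2)}{\pi^2}+o(1)\Big)\ell\ln\ell\Big\}.$$

This power is an artifact of the grid.

Our second result (Theorem 2) answers the question. Every optimal vector of multipliers has $\ell_1$-norm

$$\exp\Big\{\Big(\frac{8\mathcal G}{\pi^3}+o(1)\Big)\ell^2\Big\}=\exp\Big\{\Big(\frac{2\mathcal G}{\pi^3}+o(1)\Big)\ln^2(M+I)\Big\},\qquad \mathcal G=1-\frac1{3^2}+\frac1{5^2}-\cdots.$$

Thus no bound in terms of $\alpha$ exists, and neither does a bound polynomial in the number of constraints.

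Our third result (Theorem 3) shows that choosing a better grid, or settling for an approximate solution, does not remove the difficulty. Over all finite grids, the smallest multipliers that bound the power of unbiased tests by $\alpha+\varepsilon$ have norm

$$\exp\Big\{\Big(\frac{\pi^2}2+o(1)\Big)\Big(\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Big)^2\Big\}.$$

None of the three constants depends on $\alpha$, on $\Sigma$, or on the target alternative.

**Related Literature:** Numerical searches over multipliers were developed by Moreira and Moreira (2013), who include unbiasedness constraints, and by Elliott, Müller, and Watson (2015). Impossibility results related to Lehmann's appear in Hirano and Porter (2012) and Andrews (2012). Dümbgen (1995) minimizes bias among monotone tests of a cone. Shimodaira (2008) and Terada and Shimodaira (2017) build approximately unbiased tests for regions with corners. We know of no published rates for the quantities studied here.

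The closest quantitative results come from complexity theory. A polynomial that separates the two hypotheses in (1) by its sign on a grid needs degree of order $\ell$. The upper bound is due to Beigel, Reingold, and Spielman (1995) and the lower bound to Sherstov (2013). These results use rational approximation and leave constants undetermined.

We take a different route. Our upper bounds on power adapt the area inequality for amoebas of Passare and Rullgård (2004). Our tests use the signs $(-1)^{ij}$ that define Harnack curves (Itenberg and Viro, 1996), which are extremal for that inequality (Mikhalkin and Rullgård, 2001). The convex function that governs the grid problem is, up to scale and sign, the entropy of domino tilings (Cohn, Kenyon, and Propp, 2001).

**Outline:** Section 2 sets up the primal and dual programs. Section 3 states the theorems and the two lemmas behind them. Section 4 gives an example, Section 5 treats variants, and Section 6 concludes. Appendix A proves the theorems and Appendix B the lemmas.

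## 2 Notation and Statement of the Problem

### 2.1 The Testing Problem

Fix $\alpha\in(0,1)$, and let $\Theta_0=(-\infty,0]^2$. Put $s(\theta)=-1$ on $\Theta_0$ and $s(\theta)=1$ elsewhere. A test is a measurable map $\varphi:\mathbb R^2\to[0,1]$, and its *excess power* is

$$h_\varphi(\theta)\equiv\mathbb E_\theta\,\varphi(Y)-\alpha.$$

The test is unbiased of level $\alpha$ exactly when $s\,h_\varphi\ge0$ everywhere.

Throughout, $\theta^*\notin\Theta_0$ is a fixed alternative with $\theta_1^*\theta_2^*\ne0$. For $\nu\in\mathbb Z^2$ we write $x^\nu=x_1^{\nu_1}x_2^{\nu_2}$. Inequalities between vectors hold coordinatewise, and $|\cdot|$ is the Euclidean norm.

### 2.2 Primal and Dual Programs

For a finite set $S\subset\mathbb R^2$, with $M$ points in $\Theta_0$ and $I$ points outside it, the primal program is

$$V(S)\equiv\max\{h_\varphi(\theta^*):\ s(\theta)h_\varphi(\theta)\ge0\text{ for all }\theta\in S\}.\tag{2}$$

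The dual program minimizes, over $w\in\mathbb R_+^S$,

$$f_S(w)\equiv\alpha+\max_\varphi\Big\{h_\varphi(\theta^*)+\sum_{\theta\in S}w_\theta\,s(\theta)h_\varphi(\theta)\Big\}.\tag{3}$$

In the notation of Aradillas Fernández et al. (2025), $w=(\kappa,\mu)$. Define the *violation* of a test and the *margin* of a grid by

$$\operatorname{viol}_S(\varphi)\equiv\max_{\theta\in S}\,[-s(\theta)h_\varphi(\theta)]_+,\qquad m(S)\equiv\max_\varphi\min_{\theta\in S}s(\theta)h_\varphi(\theta).$$

**Lemma 1.** *We have $\inf f_S=\alpha+V(S)$ and, for every $B\ge0$,*

$$\min_{\|w\|_1\le B}f_S(w)=\alpha+\max_\varphi\{h_\varphi(\theta^*)-B\operatorname{viol}_S(\varphi)\}.\tag{4}$$

*If $m(S)>0$, then $f_S$ has a minimizer, and every minimizer satisfies $\|w\|_1\le1/m(S)$.*

*Proof.* See Appendix B.1. ∎

When $I=0$, the test that never rejects has margin $\alpha$, which recovers the radius $1/\alpha$.

## 3 Main Results

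Fix $K>0$ and let $S_\Delta\equiv\Delta\mathbb Z^2\cap[-K,K]^2$. As before, $\ell=\ln(1/\Delta)$, so that $\ln(M+I)\sim2\ell$.

### 3.1 The Value of the Program

**Theorem 1.** *As $\Delta\to0$,*

$$\ln V(S_\Delta)\sim-\frac{2\ln(1+\sqrt2)}{\pi^2}\,\ell\ln\ell.$$

*Proof.* See Appendix A.4. ∎

### 3.2 The Optimal Multipliers

**Theorem 2.** *Let $\lambda_*\equiv8\mathcal G/\pi^3\approx0.236$. For small $\Delta$ the dual program on $S_\Delta$ has a solution. For any choice of solutions $w_\Delta$,*

$$\ln\|w_\Delta\|_1\ \sim\ \ln\frac1{m(S_\Delta)}\ \sim\ \lambda_*\ell^2\qquad\text{as }\Delta\to0.$$

*Proof.* See Appendix A.5. ∎

The statement about the margin has a practical consequence. One might tighten each constraint slightly in order to absorb simulation error. On a fine grid, tightening by any fixed power of $\Delta$ makes the program infeasible.

### 3.3 Arbitrary Grids and Approximate Solutions

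Each value $f_S(w)$ bounds the power at $\theta^*$ of every unbiased test, and the best such power is $\alpha$. The next quantity measures the cost of coming close to it.

**Definition 1.** $B(\varepsilon)$ is the infimum of $\|w\|_1$ over all finite $S\subset\mathbb R^2$ and all $w\in\mathbb R_+^S$ with $f_S(w)\le\alpha+\varepsilon$.

Its primal counterpart allows a tolerance $\delta$ at every parameter value:

$$W(\delta)\equiv\sup\{h_\varphi(\theta^*):\ s\,h_\varphi\ge-\delta\text{ on }\mathbb R^2\}.$$

**Theorem 3.** *As $\delta\to0$ and $\varepsilon\to0$,*

$$\ln W(\delta)\sim-\frac{\sqrt{\ln(1/\delta)}\,\ln\ln(1/\delta)}{\pi\sqrt2},\qquad \ln B(\varepsilon)\sim\frac{\pi^2}2\Big(\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Big)^2.$$

*Proof.* See Appendix A.6. ∎

If $V(S)\le\varepsilon$, every $\varepsilon$-optimal solution of the dual has norm at least $B(2\varepsilon)$. For small $\varepsilon$, a routine confined to a ball of radius polynomial in $1/\varepsilon$ therefore cannot find one, however long it runs.

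### 3.4 Where the Constants Come From

The three theorems rest on one threshold. Call $s$ the *sign pattern* of the problem. A series whose coefficients decay like a Gaussian can have this pattern if the Gaussian is wide, but not if it is narrow. Let $Q$ be a positive definite $2\times2$ matrix.

**Lemma 2.** *Suppose $\det Q>\pi^2$. Let $g(x)=\sum_{j\in\mathbb Z^2}d_jx^j$ have real coefficients with $|d_j|\le e^{-j^\top Qj/2}$. If*

$$g(x_1,x_2)\,g(-x_1,x_2)\,g(x_1,-x_2)\,g(-x_1,-x_2)\le0\quad\text{for all }x_1,x_2>0,\tag{5}$$

*then $g\equiv0$.*

**Lemma 3.** *Suppose $\det Q<\pi^2$. For every $y\in\mathbb R^2$ and $x\in\{-1,1\}^2$,*

$$s(x)\sum_{j\in\mathbb Z^2}(-1)^{j_1j_2}\,x^j\,e^{-(j-y)^\top Q(j-y)/2}>0.$$

*Proof.* See Appendices B.2 and B.3. ∎

To see informally how the lemmas enter, suppose the Taylor coefficients of $h_\varphi$ have magnitude $\exp\{n^2\sigma(\nu/n)\}$ for a concave function $\sigma$. At a parameter value with $|\theta_l|=e^{-nu_l}$, the series is dominated by a Gaussian window of terms with $Q=-D^2\sigma$. The lemmas then suggest that the extremal profile solves $\det D^2\sigma=\pi^2$. A Legendre transform in one variable turns this into Laplace's equation, on a half-strip for the grid problem and on a quadrant for the tolerance problem. The constants are read off from the two explicit solutions.

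## 4 Illustrative Example

The smallest polynomial with the signs $(-1)^{j_1j_2}$ is

$$P(x)=1+x_1+x_2-x_1x_2=2-(x_1-1)(x_2-1).$$

The second expression shows that $s(x)P(x)>0$ whenever $|x_1|$ and $|x_2|$ both lie in $(\sqrt2-1,\sqrt2+1)$. This interval contains $k/\sqrt5$ for $k=1,\dots,5$. Hence

$$h(\theta)=c\,\theta_1^2\theta_2^2\,P(\theta/\sqrt5)\,e^{-\beta(\theta_1^2+\theta_2^2)}$$

satisfies all 121 constraints of the grid $\{-5,\dots,5\}^2$, strictly so off the axes. For small $c,\beta>0$, it is the excess power of the test given by formula (11) below.

This test overrejects at the null value $(-\tfrac12,-\tfrac12)$, which the grid misses. The tests in Appendix A use polynomials of higher degree to move such violations exponentially close to the axes.

## 5 Other Grids and Hypotheses

The proofs of Theorems 1 and 2 use two facts about the grid points off the axes. First, they satisfy $\Delta\le|\theta_l|\le K$. Second, the rescaled points $(\Delta^{-u_1}\theta_1,\Delta^{-u_2}\theta_2)$ become dense in $\mathbb R^2$ when $u$ stays in a compact subset of $(0,1)^2$.

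Both facts hold for the geometric product grid with coordinates $\pm e^{-k/\ln\ell}$, $0\le k\le\ell\ln\ell$. This grid has $M+I\sim4\ell^2\ln^2\ell$ points, so

$$\ln V\sim-\frac{\ln(1+\sqrt2)}{\pi^2}\sqrt{M+I},\qquad\ln\|w\|_1\sim\lambda_*\frac{M+I}{\ln^2(M+I)}.$$

It reduces the spurious power to $\varepsilon$ with $O(\ln^2(1/\varepsilon))$ constraints, but its multipliers are almost exponential in their number.

All three theorems also hold for the null hypothesis $\min(\theta_1,\theta_2)\le0$. Off the axes, the map $\varphi(y)\mapsto1-\varphi(-y)$ turns this problem into (1) at level $1-\alpha$. Our upper bounds on power use no constraints on the axes, and the excess power of the tests in Appendix A.3 vanishes there. In Step 1 of Appendix A.5, take $\psi\equiv0$.

## 6 Conclusion

Unbiasedness constraints change the conditioning of the testing program. With two Gaussian inequalities, the radius $1/\alpha$ is replaced by $\exp\{(\lambda_*+o(1))\ln^2(1/\Delta)\}$, and no choice of grid gives a radius polynomial in the accuracy.

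Our results are asymptotic, and we do not quantify the $o(1)$ terms. They concern the programs themselves and are not running-time lower bounds for arbitrary algorithms. The constants for three or more inequalities remain open.

## A Proofs of Main Results

Positive constants $c,C$ may change from line to line. They may depend on any fixed parameter, but never on $n$ or $\ell$.

### A.1 Two Harmonic Functions

We treat two cases in parallel.

*Grid case.* Here $\ell=\ln(1/\Delta)$, and a test is *feasible* if it satisfies the constraints on $S_\Delta$. For $a\ge0$ and $v\in J=[0,1]$, put $X=\pi^2a/2$, $t=\pi v/2$, and

$$H(a,v)=-\frac8{\pi^3}\sum_{k=1,3,5,\dots}\frac{e^{-kX}\sin kt}{k^2}.$$

Summing the differentiated series gives

$$H_a=\frac2\pi\arctan\frac{\sin t}{\sinh X},\quad H_v=-\frac2{\pi^2}\operatorname{artanh}\frac{\cos t}{\cosh X},\quad H_{aa}=-\frac{\pi\sin t\cosh X}{\sinh^2X+\sin^2t}.\tag{6}$$

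In particular, $0\ge H\ge H(0,1)=-\lambda_*$.

*Tolerance case.* Here $\ell=\sqrt{\ln(1/\delta)}$, and a test is *feasible* if $s\,h_\varphi\ge-\delta$ on $\mathbb R^2$. For $a>0$ and $v\in J=[0,\infty)$, put

$$H(a,v)=-\frac2\pi\arctan\frac v{\pi a},\qquad\text{so that}\qquad H_a=\frac{2v}{\pi^2a^2+v^2},\quad H_v=-\frac{2a}{\pi^2a^2+v^2}.$$

In both cases, for $a>0$ and $v$ in the interior of $J$,

$$H_{aa}=-\pi^2H_{vv}<0,\qquad H_a>0,\qquad H_v<0.\tag{7}$$

Moreover $H(a,0)=0$, and $H_v\to0$ as $v\to\sup J$. The function $b(a)\equiv-H_v(a,0)$ decreases to zero as $a\to\infty$. Let

$$\gamma\equiv\min_{a>0}\{a+b(a)\},$$

and let $a_*$ be the minimizer. In the grid case the first-order condition is $\sinh X=1$, which gives $\gamma=4\ln(1+\sqrt2)/\pi^2$. In the tolerance case $b(a)=2/(\pi^2a)$, which gives $\gamma=2\sqrt2/\pi$.

We use both partial Legendre transforms of $H$.

*The concave transform.* For $p\in(0,\infty)^2$, let

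$$\sigma(p)=\inf_{v\in J}\{H(p_1,v)+vp_2\}.$$

This function is concave and nondecreasing, with values in $[-1,0]$. It vanishes outside $\Omega\equiv\{p:p_2<b(p_1)\}$. On $\Omega$ it is negative, and the infimum is attained at the interior point where $H_v=-p_2$. Implicit differentiation shows that, on $\Omega$,

$$\nabla\sigma=(H_a,v),\qquad\sigma_{22}=-1/H_{vv}<0,\qquad\det D^2\sigma=-H_{aa}/H_{vv}=\pi^2.\tag{8}$$

*The convex transform.* Let

$$N_0(u)=\sup_{a>0}\{H(a,u_2)-u_1a\}.$$

This function is convex, with $\inf H\le N_0\le0$. Wherever $H_a(a,u_2)=u_1$ has a solution $a>0$, it is smooth and

$$\nabla N_0=(-a,H_v)<0,\qquad(N_0)_{11}=-1/H_{aa}>0,\qquad\det D^2N_0=\pi^{-2}.\tag{9}$$

In the grid case (9) holds on $(0,1)^2$. In the tolerance case it holds on $\{u>0:u_1u_2<2\}$, and $N_0=-1$ on the rest of $(0,\infty)^2$.

### A.2 Upper Bounds on Power

**Proposition 1.** *In both cases, uniformly over feasible tests,*

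$$h_\varphi(\theta^*)\le\exp\{-(\gamma/2-o(1))\,\ell\ln\ell\}.$$

*Proof.* The function $h=h_\varphi$ is a Gaussian convolution of a function bounded by one. It is therefore entire, with $|h(z)|\le e^{C|z|^2}$. Write $h(z)=\sum_{\nu\ge0}c_\nu z^\nu$. Cauchy's inequality gives

$$|c_\nu|\le(C/\|\nu\|_1)^{\|\nu\|_1/2}.\tag{10}$$

In particular the coefficients are uniformly bounded.

Fix a small $\omega>0$. Put $n=\ell/(1+2\omega)$ and, for $p\ge0$,

$$\tilde\sigma(p)=(1+\omega)\,\sigma(p_1+\omega,p_2+\omega).$$

We claim that, for large $\ell$, every feasible test satisfies

$$\ln|c_\nu|\le n^2[\tilde\sigma(\nu/n)+2\omega]\quad\text{for all }\nu.\tag{$*$}$$

Suppose that $(*)$ fails along a sequence of feasible tests with $\ell\to\infty$.

**Step 1: A touching point.** The set $T=\{p\ge0:\tilde\sigma(p)\le-\omega\}$ is compact, because $b$ decreases to zero. Its translate by $(\omega,\omega)$ lies in $\Omega$. If $\nu/n\notin T$, then $\ln|c_\nu|-n^2\tilde\sigma(\nu/n)\le C+\omega n^2$. This difference is therefore maximized at some $\nu$ with $p\equiv\nu/n\in T$.

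Let $u=\nabla\tilde\sigma(p)$. Pass to a subsequence along which $p$ converges, and along which $\nu\bmod2$ and the sign of $c_\nu$ are constant. By (8), $-D^2\tilde\sigma(p)$ converges to a positive definite $Q$ with $\det Q=(1+\omega)^2\pi^2$.

**Step 2: Rescaling.** Define

$$g_n(x)=\frac{h(e^{-nu_1}x_1,e^{-nu_2}x_2)}{c_\nu e^{-nu\cdot\nu}x^\nu}=\sum_{j\ge-\nu}d_{n,j}x^j.$$

Then $d_{n,0}=1$. By the choice of $\nu$,

$$\ln|d_{n,j}|\le n^2[\tilde\sigma(p+j/n)-\tilde\sigma(p)-u\cdot j/n].$$

For fixed $j$, the right side tends to $-j^\top Qj/2$. It is also at most $-c\min(|j|^2,n|j|)$, because $\tilde\sigma$ is concave everywhere and strongly concave near $T$.

By dominated convergence, a further subsequence of $g_n$ converges locally uniformly on $(\mathbb C\setminus\{0\})^2$. The limit $g=\sum d_jx^j$ has real coefficients with $d_0=1$ and $|d_j|\le e^{-j^\top Qj/2}$.

**Step 3: Signs of the limit.** We show that $s(x)\operatorname{sign}(c_\nu x^\nu)\,g(x)\ge0$ for real $x$ off the axes.

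In the grid case, (8) gives $c\le u_l\le1+\omega$. In the variable $x$, the grid has mesh $\Delta e^{nu_l}\le e^{-\omega n}$ and covers a box that expands to $\mathbb R^2$. The constraints therefore pass to the limit.

In the tolerance case, concavity gives

$$|c_\nu|e^{-nu\cdot\nu}\ge e^{n^2[\tilde\sigma(p)-u\cdot p]}\ge e^{n^2\tilde\sigma(0)}\ge e^{-(1+\omega)n^2}.$$

Since $\delta=e^{-(1+2\omega)^2n^2}$ and $|x^\nu|=e^{O(n)}$, the rescaled tolerance tends to zero.

The product of $s(x)\operatorname{sign}(c_\nu x^\nu)$ over the four points $(\pm x_1,\pm x_2)$ is $-1$. Thus $g$ satisfies (5), and Lemma 2 contradicts $d_0=1$. This proves $(*)$.

**Step 4: Summation.** Fix $\gamma'<\gamma$. A small positive translate of the triangle $\{p\ge0:\|p\|_1\le\gamma'\}$ is a compact subset of $\Omega$, on which $\sigma$ is bounded away from zero. Since $\sigma$ is nondecreasing, $\tilde\sigma+2\omega\le-c$ on the triangle once $\omega$ is small.

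Use $(*)$ for $\|\nu\|_1\le\gamma'n$ and (10) for the other terms. This gives

$$|h(\theta^*)|\le e^{-cn^2+O(n)}+e^{-(\gamma'/2)\,n\ln n+O(n)}.$$

Let $\omega\to0$, and then $\gamma'\to\gamma$. ∎

### A.3 Construction of Tests

**Proposition 2.** *Let $N$ be a bounded convex function on an open convex set $U\subset(0,\infty)^2$. Let $E\subset U$ be compact, with an interior point $u^0$. Suppose that near $E$ the function $N$ is smooth, $\nabla N<0$, and $\det D^2N>\pi^{-2}$.*

*Then there are constants $\beta,\rho,c>0$ and, for all large real $n$, tests whose excess powers $h_n$ have the properties below. For $\theta$ off the axes, write*

$$u_l(\theta)=u_l^0+\frac1n\ln\frac{\rho\sqrt n}{|\theta_l|},\qquad l=1,2.$$

1. *If $u(\theta)\in E$, then $s(\theta)h_n(\theta)\ge cn^{-2}e^{-\beta|\theta|^2}e^{n^2[N(u(\theta))-N(u^0)]}$.*
2. *If $u(\theta)\ge u$ for some $u\in U$, then $|h_n(\theta)|\le e^{n^2[N(u)-N(u^0)]}$.*
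3. *$h_n$ vanishes on the axes, and $|h_n(\theta)|\le e^{-\beta|\theta|^2/2}$ on $\mathbb R^2$.*
4. *$h_n(\theta^*)\ge\exp\{-\tfrac12\|\nabla N(u^0)\|_1\,n\ln n-O(n)\}$.*

*Proof.* **Step 1: A polynomial.** For $p\ge0$, define the concave function

$$\tau(p)=\inf_{u\in U}\{N(u)+u\cdot p\}.$$

Let $u$ be near $E$ and put $p=-\nabla N(u)$. Then $\tau(p)=N(u)+u\cdot p$. By the inverse function theorem, $\tau$ is smooth near $p$, with

$$\nabla\tau(p)=u,\qquad Q_u\equiv-D^2\tau(p)=(D^2N(u))^{-1},\qquad\det Q_u<\pi^2.$$

Choose $D>\max_E\|\nabla N\|_1$ and let

$$P_n(x)=\sum_{\nu\ge(1,1),\ \|\nu\|_1\le Dn}(-1)^{\nu_1\nu_2}e^{n^2\tau(\nu/n)}x^\nu.$$

There are at most $(Dn)^2$ terms. If $u\in U$ and $|x_l|\le e^{-nu_l}$, each term has modulus at most $e^{n^2N(u)}$.

**Step 2: Its signs.** Let $u\in E$, let $p=-\nabla N(u)$, and let $x$ be real with $|x_l|=e^{-nu_l}$. Then

$$e^{-n^2N(u)}P_n(x)=\sum_\nu(-1)^{\nu_1\nu_2}(\operatorname{sign}x)^\nu\,e^{n^2[\tau(\nu/n)-\tau(p)-u\cdot(\nu/n-p)]}.$$

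By concavity and compactness, the exponent is at most $-c|\nu-np|^2$ over the whole range of summation. For bounded $\nu-np$, it equals $-\tfrac12(\nu-np)^\top Q_u(\nu-np)+o(1)$. The point $np$ is at distance at least $cn$ from the boundary of the range.

The sum therefore differs by $o(1)$, uniformly on $E$, from the series in Lemma 3 with $Q=Q_u$ and $y=np$. That series is continuous in $(Q,y)$ and $2\mathbb Z^2$-periodic in $y$. Hence, for large $n$,

$$s(x)P_n(x)\ge c\,e^{n^2N(u)}.$$

**Step 3: A test.** The coefficients of

$$R_n(z)=(Dn)^{-2}e^{-n^2N(u^0)}P_n(e^{-nu_1^0}z_1,e^{-nu_2^0}z_2)$$

have absolute sum at most one. Thus $|R_n(z)|\le\max(1,|z|)^{Dn}\le e^{Dn|z|^2/2}$ on $\mathbb C^2$.

Let $Z,Z'$ be independent $\mathcal N(0,\Sigma)$ vectors. Choose $\beta,c_0>0$ with $c_0\,\mathbb Ee^{3\beta|Z|^2/2}\le\min(\alpha,1-\alpha)$. Put $\rho=\sqrt{D/\beta}$ and

$$h_n(z)=c_0\,R_n\big(z/(\rho\sqrt n)\big)\,e^{-\beta(z_1^2+z_2^2)}.$$

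For real $y,y'$ we have $|h_n(y+\mathrm iy')|\le c_0e^{-\beta|y|^2/2+3\beta|y'|^2/2}$. Consequently,

$$\varphi_n(y)=\alpha+\mathbb E\,h_n(y+\mathrm iZ),\tag{11}$$

which is real by the symmetry of $Z$, takes values in $[0,1]$.

The law of $Z'+\mathrm iZ$ is invariant under multiplication by $e^{\mathrm it}$. Averaging over $t$ and using the mean value property gives

$$\mathbb E_\theta\,\varphi_n(Y)-\alpha=\mathbb E\,h_n(\theta+Z'+\mathrm iZ)=h_n(\theta).$$

Properties 1–3 now follow from the bounds above.

Finally, $u(\theta^*)=u^0+\frac{\ln n}{2n}(1,1)+O(1/n)$ lies in $E$ for large $n$. Property 4 follows from property 1 and the inequality $N(u)-N(u^0)\ge\nabla N(u^0)\cdot(u-u^0)$. ∎

### A.4 Proof of Theorem 1

The upper bound is Proposition 1. For the lower bound, fix a small $\omega>0$ and apply Proposition 2 with

$$U=(0,1)^2,\quad N=(1+\omega)N_0,\quad u^0=(H_a(a_*,\omega),\omega),\quad E=\prod_{l=1}^2[u_l^0/2,\,1-\omega].$$

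Its hypotheses hold by (9). As $\omega\to0$,

$$u^0\to0,\qquad N(u^0)\to0,\qquad\|\nabla N(u^0)\|_1\to a_*+b(a_*)=\gamma.\tag{12}$$

Set

$$n=\ell/(1-2\omega-\|u^0\|_\infty).\tag{13}$$

A grid point off the axes has $\Delta\le|\theta_l|\le K$, so $u(\theta)\in E$ for large $\ell$. By properties 1 and 3, the test $\varphi_n$ is feasible. Property 4 and (12) then give, on letting $\omega\to0$,

$$\liminf_{\Delta\to0}\frac{\ln V(S_\Delta)}{\ell\ln\ell}\ge-\frac\gamma2.\qquad∎$$

### A.5 Proof of Theorem 2

By Lemma 1, it suffices to bound the margin from below and the multipliers from below.

**Step 1: The margin.** Take $\varphi_n$ from Appendix A.4. Since $-\lambda_*\le N_0\le0$, property 1 shows that $s\,h_n\ge m_0\equiv cn^{-2}e^{-(1+\omega)\lambda_*n^2}$ at every grid point off the axes.

Let $\psi$ reject for large $Y_1+Y_2$, with rejection rate $\alpha$ when $\theta_1+\theta_2=\Delta/2$. At every grid point on the axes, $s\,h_\psi\ge c\Delta$. The test $(1-m_0/4)\varphi_n+(m_0/4)\psi$ thus has margin at least $c\Delta m_0$. Letting $\omega\to0$, we obtain

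$$\ln\|w_\Delta\|_1\le\ln\frac1{m(S_\Delta)}\le(\lambda_*+o(1))\ell^2.$$

For the reverse inequality, fix $0<\lambda<\lambda_*$. We build a test that violates the constraints by at most $e^{-\lambda\ell^2}$ and whose excess power is far above $V(S_\Delta)$.

**Step 2: Perturbing $H$.** Since $H_a\le1$, we have $N_0(u)\to H(0,1)=-\lambda_*$ as $u\to(1,1)$. By (6), $1-H_a(\xi,v)=(\pi+o(1))\xi$ as $\xi\to0$, uniformly in $v\in[1-\xi,1]$. Write $u^\xi=(1-6\xi,1-6\xi)$, and fix $\xi>0$ so small that

$$N_0(u^\xi)<-\lambda,\qquad H_a(\xi,v)>1-4\xi\quad\text{for }v\in[1-\xi,1].\tag{14}$$

Let $\mathcal D$ be the half-strip $[0,\infty)\times[0,1]$ with the box $[0,\xi)\times(1-\xi,1]$ removed. On $\mathcal D$, define

$$H^\eta=H+\eta\,\Gamma,\qquad\Gamma=\operatorname{artanh}\frac{\sin t}{\cosh X}=\ln\Big|\coth\frac{X+\mathrm i(t-\pi/2)}2\Big|.$$

The function $\Gamma$ is harmonic in $(X,t)$, so $H^\eta_{aa}=-\pi^2H^\eta_{vv}$. Its derivatives are

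$$\Gamma_X=-\frac{\sin t\sinh X}{\cosh^2X-\sin^2t},\qquad\Gamma_t=\frac{\cos t\cosh X}{\cosh^2X-\sin^2t}.$$

On $\mathcal D$ the denominator is at least $c\cosh^2X$. Hence $\Gamma$ is bounded there and, by (6),

$$|\Gamma_{aa}|\le C\frac{\sin t}{\cosh X}\le C|H_{aa}|,\qquad|\Gamma_v|\le C\frac{\cos t}{\cosh X}\le C|H_v|.$$

For small $\eta>0$, it follows that $H^\eta_{aa}<0$ and $H^\eta_v<0$ at all points of $\mathcal D$ with $0<v<1$.

Along each horizontal half-line of $\mathcal D$, the derivative $H^\eta_a$ decreases to zero. It equals $1$ at $a=0$ when $0<v\le1-\xi$. For small $\eta$, it exceeds $1-4\xi$ at $a=\xi$ when $v\ge1-\xi$.

**Step 3: The perturbed convex function.** Let

$$U=\{u\in(0,1)^2:u_1+u_2<2-5\xi\}.$$

If $u\in U$ and $u_2\ge1-\xi$, then $u_1<1-4\xi$. So for every $u\in U$, the equation $H^\eta_a(a,u_2)=u_1$ has a unique solution with $(a,u_2)\in\mathcal D$, and this point is interior to $\mathcal D$. Therefore

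$$N_\eta(u)=\max\{H^\eta(a,u_2)-u_1a:(a,u_2)\in\mathcal D\}$$

is smooth on $U$ and satisfies (9) with $H^\eta$ in place of $H$. Since $U$ is convex, $N_\eta$ is convex.

The same formula with $\eta=0$ gives $N_0$, so $|N_\eta-N_0|\le C\eta$ on $U$. By (14), we can fix $\eta>0$ small enough that $N_\eta(u^\xi)<-\lambda$.

The gain from the perturbation is that $\Gamma_v(a_*,0)>0$, and hence

$$\gamma_\eta\equiv a_*-H^\eta_v(a_*,0)<\gamma.$$

**Step 4: The test.** Apply Proposition 2 with $N=(1+\omega)N_\eta$, with $u^0=(H^\eta_a(a_*,\omega),\omega)$, with $n$ as in (13), and with

$$E=\{u:\ u_l^0/2\le u_l\le1-\omega,\ \ u_1+u_2\le2-6\xi\}.$$

Since $\Gamma(a,0)=0$, the limits (12) hold with $\gamma_\eta$ in place of $\gamma$. Fix $\omega$ so small that

$$N(u^\xi)-N(u^0)<-\lambda,\qquad\gamma'\equiv\|\nabla N(u^0)\|_1\,n/\ell<\gamma.$$

For large $\ell$, a grid point off the axes has either $u(\theta)\in E$ or $u(\theta)\ge u^\xi$. Properties 1–4 give

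$$\operatorname{viol}_{S_\Delta}(\varphi_n)\le e^{-\lambda\ell^2},\qquad h_n(\theta^*)\ge e^{-(\gamma'/2)\ell\ln\ell-O(\ell)}.$$

By Proposition 1, $h_n(\theta^*)\ge2V(S_\Delta)$ for large $\ell$. Evaluating (3) at $\varphi_n$ shows that

$$V(S_\Delta)=f_{S_\Delta}(w_\Delta)-\alpha\ge h_n(\theta^*)-\|w_\Delta\|_1e^{-\lambda\ell^2}.$$

Thus $\ln\|w_\Delta\|_1\ge\lambda\ell^2-O(\ell\ln\ell)$. Let $\lambda\to\lambda_*$. ∎

### A.6 Proof of Theorem 3

**Step 1: The rate for $W$.** We are in the tolerance case, and the claim is that $\ln W(\delta)\sim-(\gamma/2)\ell\ln\ell$. The upper bound is Proposition 1.

For the lower bound, apply Proposition 2 with $U=(0,\infty)^2$, $N=(1+\omega)N_0$, $u^0=(H_a(a_*,\omega),\omega)$, and

$$E=\{u\ge u^0/2:N_0(u)\ge-1+\omega\}.$$

This is a compact subset of $\{u_1u_2<2\}$, so (9) holds near it. The limits (12) hold as well. Put $r=1-\omega+N_0(u^0)$, which tends to one as $\omega\to0$, and let $n=\ell/\sqrt r$.

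For $\theta$ off the axes there are three possibilities.

- If $u(\theta)\in E$, then $s(\theta)h_n(\theta)>0$ by property 1.
- If $u(\theta)\ge u^0/2$ but $u(\theta)\notin E$, then $|h_n(\theta)|\le e^{-rn^2}=\delta$ by property 2.
- Otherwise $|\theta|\ge e^{cn}$, and $|h_n(\theta)|\le\delta$ for large $n$ by property 3.

The test is therefore feasible. Property 4 gives the claim on letting $\omega\to0$.

**Step 2: The lower bound on $B$.** Let

$$\ell_\varepsilon=\frac\pi{\sqrt2}\cdot\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},\qquad\text{so that}\qquad\frac\gamma2\,\ell_\varepsilon\ln\ell_\varepsilon\sim\ln\frac1\varepsilon.$$

Fix $\omega\in(0,1)$, and put $\delta_\pm=\exp\{-(1\pm\omega)\ell_\varepsilon^2\}$. By Step 1, $W(\delta_-)\ge2\varepsilon$ and $W(\delta_+)<\varepsilon$ for small $\varepsilon$.

If $f_S(w)\le\alpha+\varepsilon$, then (3) gives $\varepsilon\ge W(\delta_-)-\delta_-\|w\|_1$. Hence $B(\varepsilon)\ge\varepsilon/\delta_-$.

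**Step 3: The upper bound on $B$.** No test satisfies both $h_\varphi(\theta^*)\ge\varepsilon$ and $s(\theta)h_\varphi(\theta)\ge-\delta_+$ for all $\theta$. Each of these conditions defines a closed subset of the weak\*-compact set of tests. There is thus a finite $S$ such that $h_\varphi(\theta^*)\ge\varepsilon$ implies $\operatorname{viol}_S(\varphi)>\delta_+$.

For this $S$, the right side of (4) with $B=1/\delta_+$ is at most $\alpha+\varepsilon$. Hence $B(\varepsilon)\le1/\delta_+$.

Since $\ln(1/\varepsilon)=o(\ell_\varepsilon^2)$ and $\omega$ is arbitrary, $\ln B(\varepsilon)\sim\ell_\varepsilon^2$. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

The set of tests is convex and weak\*-compact in $L^\infty$. The expression in braces in (3) is affine and continuous in each of $\varphi$ and $w$. Sion's minimax theorem, applied on $\mathbb R_+^S$ and on $\{w\ge0:\|w\|_1\le B\}$, gives the two identities.

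Evaluating (3) at a test that attains the margin gives $f_S(w)\ge m(S)\|w\|_1$. Since $f_S$ is continuous and $f_S(0)=1$, the last claim follows. ∎

### B.2 Proof of Lemma 2

Suppose $g\not\equiv0$.

**Step 1: Every torus contains a zero.** Fix $x_1,x_2>0$, and suppose $g$ has no zero on the torus $\{|z_1|=x_1,|z_2|=x_2\}$. Then

$$g(x_1e^{\mathrm it_1},x_2e^{\mathrm it_2})=\exp\{\mathrm ik\cdot t+q(t)\}$$

for some $k\in\mathbb Z^2$ and some continuous $2\pi\mathbb Z^2$-periodic function $q$. Because the coefficients are real, $q(-t)=\overline{q(t)}+2\pi\mathrm ik_0$ for a constant integer $k_0$.

At the four points $t\in\{0,\pi\}^2$, this gives $\operatorname{Im}q(t)=\pi k_0$. The product in (5) then has sign $(-1)^{4k_0+2k_1+2k_2}=1$, a contradiction.

The real zeros of $g$ form a Lebesgue-null set, and the other zeros come in conjugate pairs. Almost every torus therefore contains at least two zeros.

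**Step 2: The zero set has large area.** Let $A=Q^{1/2}$ and $F(\zeta)=g(e^{A\zeta})$, with the exponential taken coordinatewise. Write $\zeta=y+\mathrm iy'$. The function $F$ is periodic in $y'$ under the lattice $\Lambda=2\pi A^{-1}\mathbb Z^2$, whose cells have area $4\pi^2/\sqrt{\det Q}$. Let $\mathcal Z$ be its zero set in $\mathbb C^2/\mathrm i\Lambda$.

At a regular point, the tangent plane of $\mathcal Z$ is a complex line. It has an orthonormal basis $e,\mathrm ie$, where $e=e'+\mathrm ie''$ and $|e'|^2+|e''|^2=1$. The projection $\zeta\mapsto y$ therefore has Jacobian at most $|e'||e''|\le1/2$ on $\mathcal Z$. The singular points are countable. By Step 1 and the area formula, every smooth compactly supported $\chi\ge0$ on $\mathbb R^2$ satisfies

$$\int_{\mathcal Z}\chi(y)\,d\mathrm{Area}\ge4\int\chi(y)\,dy.$$

**Step 3: Growth.** The Poincaré–Lelong formula (Lelong and Gruman, 1986) states that the distributional Laplacian of $\ln|F|$ on $\mathbb R^4$ is $2\pi$ times area measure on the zero set, counted with multiplicity.

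Let $\Phi(y)$ be the average of $\ln|F(y+\mathrm iy')|$ over a cell of $\Lambda$. By Step 2, the distributional Laplacian of $\Phi$ is at least

$$2\pi\cdot4\cdot\frac{\sqrt{\det Q}}{4\pi^2}=2r,\qquad r\equiv\frac{\sqrt{\det Q}}\pi>1.$$

On the other hand,

$$|F(y+\mathrm iy')|\le e^{|y|^2/2}\sum_je^{-|Aj-y|^2/2}\le Ce^{|y|^2/2}.$$

A mollification of $\Phi(y)-r|y|^2/2$ is thus a smooth subharmonic function on $\mathbb R^2$ that tends to $-\infty$ at infinity. This contradicts the maximum principle. ∎

### B.3 Proof of Lemma 3

For $x=(-1,1)$, $(1,-1)$ and $(-1,-1)$, the factor $(-1)^{j_1j_2}x^j$ equals, respectively,

$$(-1)^{j_1(j_2+1)},\qquad(-1)^{(j_1+1)j_2},\qquad-(-1)^{(j_1+1)(j_2+1)}.$$

After shifting $j$ and $y$, it suffices to treat $x=(1,1)$. The computation is of a kind familiar from the Zak transform (Janssen, 1988).

Let $r=Qy$. Up to a positive factor, the series is $\sum_j(-1)^{j_1j_2}e^{-j^\top Qj/2+r\cdot j}$. Poisson summation in $j_2$ turns it into a positive multiple of

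$$\sum_{\substack{k,l\in\mathbb Z\\k\equiv l\ (\mathrm{mod}\ 2)}}\exp\Big\{-\frac{Q_{11}k^2}2+r_1k+\frac{(r_2-Q_{12}k+\mathrm i\pi l)^2}{2Q_{22}}\Big\}.$$

Substitute $k=a+b$ and $l=a-b$, with $a,b\in\mathbb Z$, and put

$$z_a=\exp\Big\{-\frac{\det Q+\mathrm i\pi Q_{12}}{Q_{22}}\,a^2+\Big(r_1+\frac{(\mathrm i\pi-Q_{12})r_2}{Q_{22}}\Big)a\Big\},\qquad v=\frac{\pi^2-\det Q}{Q_{22}}>0.$$

Apart from the factor $e^{r_2^2/(2Q_{22})}$, the sum equals

$$\sum_{a,b}z_a\overline{z_b}\,e^{-v(a-b)^2/2}=\mathbb E\,\Big|\sum_az_ae^{\mathrm iaT}\Big|^2,\qquad T\sim\mathcal N(0,v).$$

The Fourier series inside the expectation is continuous and not identically zero, so the expectation is strictly positive. ∎
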